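# How Many Samples Does It Take to Detect a Moderator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Moderator selection by backward elimination asks whether one categorical feature changes the regression of a target on $l$ real-valued features, within the $K$ cells formed by the other categorical features. We determine, up to constant factors, the worst-case number of samples needed to answer this question for a binary feature. We fix $l$ and assume bounded, well-conditioned regressors and a target with bounded conditional fourth moment. For a sufficiently small fixed effect size, the answer is $K^{1-1/r}$ when all combinations of categorical values are equally likely, and $K^{1-1/(2r-1)}$ when their probabilities are arbitrary. In a linear model with a common error variance, $r=l+1$. With unequal variances, $r=l+3$ if the regressors satisfy a general position condition, and $r=2l+2$ without that condition. If linearity is not assumed, $r=2l+2$ in both cases. We also find the exact dependence on the effect size. For $m$ binary features whose effects are either zero or at least that size, the same rates govern recovery of the whole moderator set, up to a factor $\log m$.

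## 1 Introduction

A moderator is a categorical variable that changes the coefficients of a regression. For instance, wages may grow with experience at different rates for union and non-union workers. To attribute the difference to union membership, one compares workers with the same occupation, region and degree. Each such control multiplies the number of cells into which the data are divided, and soon most cells are nearly empty.

Wang and Yao [1] select moderators by fitting a separate regression in every cell and penalizing the number of selected features. Their algorithm starts from all categorical features and discards one whenever the fitting error rises by less than a threshold $\lambda$. They point out that dividing the data leaves few points in each cell, and they expect the method to work when the sample is reasonably large. They do not say how large. Fitting every regression takes at least $l$ samples per cell, so one may ask how much a better method could save.

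We answer this question with matching lower and upper bounds. For fixed $l$, and under the moment conditions of Section 3, a fixed effect can be detected with far fewer samples than cells. The saving is controlled by one integer $r$: the smallest number of samples from a single cell that can expose moderation in the worst case. Our main task is to find $r$. It equals $l+1$, $l+3$ or $2l+2$, depending on what is assumed about the errors and regressors. Thus every additional regressor raises the *exponent* of the sample size. The value $l+1$ also applies to independent Gaussian regressors with Gaussian noise, the kind of data simulated in [1], when only the differences between coefficients are bounded.

The following example shows why assumptions on the errors matter.

**Example 1.** *Let $C$ be the cell, $A$ a fair binary feature and $\epsilon$ standard normal noise. Compare*
$$Y=A\xi+\epsilon\qquad\text{and}\qquad Y=A\xi_C+\epsilon .$$
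*On the left, the random sign $\xi$ is drawn afresh for every sample, so $A$ changes only the error variance. On the right, one sign is drawn for each cell, so $A$ moderates the intercept in every cell. The two data sets cannot be told apart until some cell contains two samples with $A=1$. When the regression for $A=0$ is also unknown, still more samples must fall into the same cell.*

## 2 Related Work

### 2.1 Moderated regression

Equality of two regressions is classically tested with an $F$-statistic [2]. The sensitivity of moderator tests to unequal error variances is discussed by Aguinis [3]. Wang and Yao [1] prove that their fitting error is submodular for independent categorical features when each regression consists of an intercept. Their evidence for the case with continuous features is experimental.

### 2.2 Regression with many coefficients

Kline, Saggio and Sølvsten [4] use leave-one-out fits to estimate quadratic forms in the coefficients under unequal variances. Anatolyev and Sølvsten [5] build an asymptotically valid test of many restrictions on this idea. Our statistic for unequal variances is a small leave-one-out estimator of the same kind. We also use the fact that weighting by a squared determinant removes the bias of least squares under misspecification; see Dereziński, Warmuth and Hsu [6]. Minimax results for neighbouring problems include Gao and Wang [7] on comparing two high-dimensional regressions, and Zeng et al. [8] on average treatment effects with many cells.

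### 2.3 Testing discrete distributions

The closest result is due to Canonne, Diakonikolas, Kane and Stewart [9]. They test conditional independence of two bits given a $K$-valued variable, at total variation distance $\varepsilon$, and show that the optimal sample size has order
$$\max\Big\{K^{1/2}\varepsilon^{-2},\ \min\{K^{6/7}\varepsilon^{-8/7},\,K^{7/8}\varepsilon^{-1}\}\Big\}.$$
Their null hypothesis is ours for a binary target and an intercept alone, and their exponents correspond to $r=4$. We take two devices from them: adding unbiased statistics over cells, and hiding light cells among heavy ones. Random-sign alternatives [10] and the construction of moment-matching priors by duality [11] are also standard. Our contribution is to determine $r$, and hence the optimal rates, for every number of regressors. We know of no earlier determination of these rates for $l\ge2$.

## 3 Problem Formulation

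### 3.1 Moderator Test Formulation

We observe independent samples of categorical features $Z_1,\dots,Z_m$, regressors $X\in\mathbb R^l$ and a target $Y$. The population version of the fitting error in [1] is
$$f(S)=\min_{w(\cdot)}\mathrm E\big(Y-w(Z_S)^\top X\big)^2,\qquad S\subseteq[m].$$
Let $A=Z_m$ be binary, and let $C\in[K]$ be the joint value of the other features. A value of $C$ is a *cell*, and a value of $(C,A)$ is a *group*. The *gain* of $A$ is $\Delta=f([m-1])-f([m])$.

Write $q_{ca}=\Pr(C=c,A=a)$. We fix a constant $B$ and assume, in every group of positive probability,
$$\|X\|\le B,\qquad \Sigma_{ca}:=\mathrm E[XX^\top\mid c,a]\succeq I/B,\qquad \mathrm E[Y^4\mid c,a,X]\le B. \tag{1}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $l$ and $B$.

Let $w_{ca}=\Sigma_{ca}^{-1}\mathrm E[XY\mid c,a]$ and $d_c=w_{c1}-w_{c0}$, with $d_c=0$ if either group has probability zero. Then $\|d_c\|\lesssim1$, and orthogonality of least squares residuals gives
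$$\Delta=\sum_c\min_w\sum_a q_{ca}(w-w_{ca})^\top\Sigma_{ca}(w-w_{ca})\ \asymp\ \sum_c\min(q_{c0},q_{c1})\|d_c\|^2. \tag{2}$$

For a class of distributions, $N^*(K,\lambda)$ is the smallest sample size with which some test distinguishes $\Delta=0$ from $\Delta\ge\lambda$, with both error probabilities at most $1/3$ throughout the class.

### 3.2 Models and Optimal Sample Size

We consider three nested models.

- **M1.** $\mathrm E[Y\mid C,A,X]=w_{CA}^\top X$, and $\mathrm{Var}[Y\mid C,A,X]$ is an unknown constant $\sigma^2$.
- **M2.** $\mathrm E[Y\mid C,A,X]=w_{CA}^\top X$, and the conditional variance is arbitrary.
- **M3.** Nothing is assumed beyond (1).

Given $l+1$ independent copies of $X$ from one group, let $D_i$ be the determinant of all copies except the $i$th. We call the regressors *spread* if $\mathrm E\prod_iD_i^2\ge1/B$ in every group. For example, regressors with uniformly bounded densities are spread for a suitable $B$. Define $r$ by the following table.

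| | spread assumed | spread not assumed |
|---|---|---|
| M1 | $l+1$ | $l+1$ |
| M2 | $l+3$ | $2l+2$ |
| M3 | $2l+2$ | $2l+2$ |

We call the features *balanced* if $(C,A)$ is uniform. This is the case for mutually independent uniform features.

**Theorem 1.** *For every $l\ge1$ there are $B_0$, $K_0$ and $\lambda_0>0$ such that the following holds in each of the six cases, whenever $B\ge B_0$, $K\ge K_0$ and $0<\lambda\le\lambda_0$. For balanced features,*
$$N^*(K,\lambda)\asymp\max\Big\{K^{1-\frac1r}\lambda^{-\frac2r},\ K^{\frac12}\lambda^{-1}\Big\}. \tag{3}$$
*For arbitrary unknown group probabilities,*
$$N^*(K,\lambda)\asymp\min\Big\{K^{1-\frac1{2r-1}}\lambda^{-\frac{2r}{2r-1}},\ K^{1-\frac1{2r}}\lambda^{-1}\Big\}. \tag{4}$$

For two spread regressors and fixed $\lambda$, the three models need $K^{2/3}$, $K^{4/5}$ and $K^{5/6}$ samples in the balanced case. With arbitrary probabilities they need $K^{4/5}$, $K^{8/9}$ and $K^{10/11}$.

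## 4 Solving the Moderator Testing Problem

### 4.1 Lower bound analysis

A *cell law* $P$ is a distribution of $(A,X,Y)$. Let $g(P)$ be its gain, and call $P$ *null* if $g(P)=0$. For a prior $\pi_i$ on cell laws, write $P_i^{(n)}=\int P^{\otimes n}\,d\pi_i(P)$. The key step is that $r-1$ samples from a cell may carry no information at all.

**Lemma 1.** *In each of the six cases there are finitely supported priors $\pi_0,\pi_1$ and a constant $\Lambda$, depending only on $l$, with the following properties.*

1. *Every law in their supports satisfies the assumptions of that case for some $B_0(l)$. Under each law $A$ is a fair coin, and in M1 we have $\sigma^2=1$.*
2. *The prior $\pi_0$ is supported on null laws, while $\bar g:=\int g\,d\pi_1>0$.*
3. *$P_0^{(n)}=P_1^{(n)}$ for $n<r$, and $\chi^2(P_1^{(n)}\Vert P_0^{(n)})\le\Lambda^n$ for every $n$.*

The proof is in the Appendix.

*Proof of the lower bounds in Theorem 1.* Put $N=100N^*$. In each construction below, the cells independently receive an intensity $\alpha_c$ and a law $P_c$, with $\sum_c\alpha_c\ge N$. We observe a $\mathrm{Poisson}(\alpha_c)$ number of samples from cell $c$.

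Given the intensities, the laws and the total count, the randomly ordered data are independent samples from a distribution with gain
$$\Delta=\frac{\sum_c\alpha_cg(P_c)}{\sum_c\alpha_c}.$$
There are at least $N^*$ samples with probability at least $0.98$.

Our null constructions have $\Delta=0$, and our alternatives have $\Delta\ge\lambda$ with probability at least $0.95$. A successful test therefore forces the two data distributions to have total variation distance at least $0.2$. Let $\chi^2_{\rm cell}$ bound the divergence between the two distributions of the data in one cell. Since $1+\chi^2$ is multiplicative over independent cells,
$$K\log(1+\chi^2_{\rm cell})\gtrsim1. \tag{5}$$

*Balanced features, $\lambda\ge K^{-1/2}$.* Here (3) equals its first term, which is at most $K$. We may thus assume $\alpha:=N/K\le1$. Give every cell intensity $\alpha$. Draw its law from $\pi_0$ under the null, and from $(1-\rho)\pi_0+\rho\pi_1$ under the alternative, where $\rho=2\lambda/\bar g\le1$.

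Under the alternative, $\mathrm E\Delta=2\lambda$ and $\mathrm{Var}\,\Delta\lesssim\lambda/K$. Hence $\Pr(\Delta<\lambda)\lesssim K^{-1/2}$, with a constant depending only on $l$. By Lemma 1,
$$\chi^2_{\rm cell}\le\rho^2\sum_{n\ge r}\frac{\alpha^n\Lambda^n}{n!}\lesssim\lambda^2\alpha^r .$$
Now (5) gives $N\gtrsim K^{1-1/r}\lambda^{-2/r}$.

*Balanced features, $\lambda<K^{-1/2}$.* Again use intensity $\alpha=N/K$. Let $A$ be fair, $X$ uniform on $[-1,1]^l$ and $\epsilon$ standard normal, all independent. Set
$$Y=\delta\xi_CAX_1+\epsilon,$$
where the $\xi_c$ are independent random signs. This distribution belongs to all six classes and has gain $\delta^2/12$. Take $\delta=0$ under the null and $\delta^2=12\lambda$ under the alternative.

For signs $\xi,\xi'$, the product of the two one-sample likelihood ratios has null expectation
$$\mathrm E\exp(\xi\xi'\delta^2AX_1^2)=1+\xi\xi's+t,\qquad 0\le s\lesssim\lambda,\quad 0\le t\lesssim\lambda^2 .$$
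Therefore $1+\chi^2_{\rm cell}=e^{\alpha t}\cosh(\alpha s)$, and (5) gives $K\lambda^2(\alpha+\alpha^2)\gtrsim1$. Since $K\lambda^2<1$, this forces $\alpha\gtrsim1$. Consequently $K\lambda^2\alpha^2\gtrsim1$, that is, $N\gtrsim\sqrt K/\lambda$.

*Arbitrary probabilities.* Put $h=\min(1/2,N/K)$ and $\alpha=408N\lambda/(\bar gK)$. If $\alpha>1$, then $N\gtrsim K/\lambda$ and we are done. Otherwise, give one cell intensity $N$ and a fixed null law. Each other cell is *heavy* with probability $h$, in which case it has intensity 1 and a law drawn from $\pi_0$. A cell that is not heavy has intensity $\alpha$, and its law is drawn from $\pi_0$ under the null and from $\pi_1$ under the alternative.

For small $\lambda_0$, Markov's inequality bounds the total intensity by $102N$ with probability at least $0.99$. For large $K_0$, the alternative has $\sum_c\alpha_cg(P_c)\ge\alpha K\bar g/4$ with probability at least $0.99$. Together these give $\Delta\ge\lambda$.

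On the event that a cell has $n$ samples, the null distribution dominates $\frac{h}{e\,n!}P_0^{(n)}$. The two distributions differ there by $(1-h)e^{-\alpha}\frac{\alpha^n}{n!}(P_1^{(n)}-P_0^{(n)})$. Hence
$$\chi^2_{\rm cell}\le\frac eh\sum_{n\ge r}\frac{\alpha^{2n}\Lambda^n}{n!}\lesssim\frac{\alpha^{2r}}h .$$
By (5), $(N\lambda)^{2r}\gtrsim K^{2r-2}\min(N,K)$, which is the lower bound in (4). □

In the last construction $A$ is independent of $C$. Unknown and unequal cell probabilities alone account for the larger exponent.

### 4.2 A test that attains the bound

Fix a cell and drop its index. The next lemma provides statistics that use very few of its samples.

**Lemma 2.** *There are explicit statistics $V,U_1,U_2$, each with second moment $\lesssim1$, such that:*

1. *In M3, $V\in\mathbb R^l$ uses $l$ samples from group 0 and one from group 1, and $\|\mathrm EV\|\asymp\|d\|$.*
2. *In M1, $U_1$ uses the same numbers of samples, and $\mathrm EU_1\asymp\|d\|^2$. It has the form $R^2-\sigma^2W$, where $R$ and $W$ depend only on the data and $0\le W\lesssim1$.*
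3. *In M2 with spread regressors, $U_2$ uses $l+1$ samples from group 0 and two from group 1, and $\mathrm EU_2\asymp\|d\|^2$.*

The formulas and proof are in the Appendix.

Set $(s_0,s_1)=(l,1)$ in M1, $(l+1,2)$ in M2 with spread regressors, and $(2l,2)$ in the other cases. Thus $s_0+s_1=r$.

In M1 we also estimate $\sigma^2$. From every group with at least $l+1$ samples, take $l+1$ of them, with target vector $\mathbf y$. Using only their regressors, choose a unit vector $v$ orthogonal to the columns of the design matrix. Then $(v^\top\mathbf y)^2$ has mean $\sigma^2$ and bounded variance. Let $\hat\sigma^2$ be the average of these values, or zero if there are none.

---

**Algorithm 1** Moderator test

**Input:** the samples, with group counts $n_{ca}$, and a large constant $\kappa=\kappa(l,B)$.

1. Call cell $c$ *active* if $n_{c0}\ge s_0$ and $n_{c1}\ge s_1$. Let $M$ be the number of active cells.
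2. For each active cell, put $b_c=\min(\lfloor n_{c0}/(2l)\rfloor,\lfloor n_{c1}/2\rfloor)$.
   - If $b_c\ge1$, use disjoint samples to form two averages $\bar V,\bar V'$, each of $b_c$ copies of $V$. Set $T_c=b_c\bar V^\top\bar V'$.
   - If $b_c=0$, let $T_c$ be one copy of $U_1$, computed with $\hat\sigma^2$, or of $U_2$, according to the model.
3. Declare $A$ a moderator if $T:=\sum_cT_c>\kappa\sqrt M$.

---

*Proof of the upper bounds in Theorem 1.* We may take the sample size to be $\mathrm{Poisson}(N)$, since $100N$ samples simulate this with probability at least $0.99$. The counts $n_{ca}$ are then independent Poisson variables.

Let $u_c=\max(b_c,1)$ for active cells and $u_c=0$ for the others, and put $\Psi=\sum_cu_c\|d_c\|^2$.

*Fluctuation of $T$.* Condition on the counts, and first use the true $\sigma^2$. If $V$ has mean $v$ and covariance $\Gamma$, a cell with $b_c\ge1$ has
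$$\mathrm ET_c=b_c\|v\|^2,\qquad \mathrm{Var}\,T_c=\mathrm{tr}\,\Gamma^2+2b_cv^\top\Gamma v .$$
By Lemma 2, $T$ therefore has conditional mean $\mu\asymp\Psi$ and conditional variance $\lesssim M+\Psi$.

In M1, using $\hat\sigma^2$ changes $T$ by $\lesssim M|\hat\sigma^2-\sigma^2|$. If $M'$ groups enter $\hat\sigma^2$, its conditional mean squared error is $\lesssim1/(1+M')$. Moreover,
$$\mathrm EM\le\sum_c\min(1,Nq_{c0})^l\min(1,Nq_{c1})\le\sum_{c,a}\min(1,Nq_{ca})^{l+1}\lesssim\mathrm EM'.$$
Since $M'$ is a sum of independent indicators, Markov's and Chebyshev's inequalities give $M\lesssim1+M'$ with probability at least $0.98$. So the change in $T$ is $\lesssim\sqrt M$ with probability at least $0.97$.

For large $\kappa$, in every model,
$$|T-\mu|\le\kappa\sqrt{M+\Psi}$$
with probability at least $0.95$. Under the null $\Psi=\mu=0$, so the test accepts on this event. Under the alternative it rejects on this event once $\Psi$ exceeds a large constant times $1+\sqrt M$.

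*Size of $\Psi$.* Put $\beta_c=N\min(q_{c0},q_{c1})$. The variable $u_c$ is nondecreasing in both counts. Hence $\Psi$ stochastically dominates the variable $\Psi'$ obtained by giving both counts the mean $\beta_c$. For such counts,
$$\mathrm Eu_c\asymp\min(\beta_c,\beta_c^r),\qquad \mathrm{Var}\,u_c\lesssim\min(\beta_c,\beta_c^r).$$
Indeed, for $\beta_c\le1$ the cell is active with probability $\asymp\beta_c^r$, and $u_c\le n\mathbf 1\{n\ge r\}$, where $n$ is its total count. For $\beta_c>1$ it is active with probability $\gtrsim1$, and $u_c$ is within 1 of $\min(n_{c0}/(2l),n_{c1}/2)$.

It follows that $\mathrm{Var}\,\Psi'\lesssim\mathrm E\Psi'$. By Chebyshev's and Markov's inequalities, it suffices to make $\mathrm E\Psi'$ a large multiple of $1+\sqrt{\mathrm EM}$. By (2), the alternative satisfies $\sum_c\beta_c\|d_c\|^2\gtrsim N\lambda$.

For balanced features, every $\beta_c$ equals $\beta=N/(2K)$, so
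$$\mathrm E\Psi'\gtrsim N\lambda\min(1,\beta)^{r-1},\qquad \mathrm EM\le K\min(1,\beta)^r .$$
For $\beta\ge1$ it is enough that $N\lambda/\sqrt K$ be large. For $\beta<1$ it is enough that $K\beta^r\lambda^2$ be large. Both hold when $N$ is a large multiple of (3).

For arbitrary probabilities, discard the cells in which $\beta_c$ is below a small constant times $N\lambda/K$. As $\|d_c\|\lesssim1$, they contribute at most half of $\sum_c\beta_c\|d_c\|^2$. Thus
$$\mathrm E\Psi'\gtrsim N\lambda\min(1,N\lambda/K)^{r-1},\qquad \mathrm EM\le\min(N,K).$$
Let $N$ be a large multiple of (4). Then $(N\lambda)^r/K^{r-1}$ is a large multiple of $\sqrt{\min(N,K)}$. So is $N\lambda$, because both terms of (4) are at least $\sqrt K/\lambda$. This completes the proof. □

### 4.3 Gaussian data and the general selection problem

In M1 and M2, Lemma 1 uses regressors whose distribution varies between groups. If the baseline coefficients may be large, the rates for M1 arise even for regressors independent of all categorical features.

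**Theorem 2.** *In place of (1), suppose that $Y=w_{CA}^\top X+\epsilon$, where $X\sim\mathcal N(0,I_l)$, $\epsilon\sim\mathcal N(0,1)$ and $(C,A)$ are independent. Suppose that $\|d_c\|\le1$ and the coefficients are otherwise unrestricted. For fixed $l$, large $K$ and small $\lambda$, (3) and (4) hold with $r=l+1$.*

*Proof.* The formulas for $V$ and $U_1$ in the Appendix are unchanged when the same vector is added to $w_{c0}$ and $w_{c1}$. Their second moments are therefore bounded, and their means are as in Lemma 2. Equation (2) also holds. The upper bound proof applies with $\sigma^2=1$ known.

For the lower bounds, draw $w_0\sim\mathcal N(0,t^2I)$. Set $w_1=w_0$ under $\pi_0$ and $w_1=w_0+e_1/2$ under $\pi_1$, so that $\bar g=1/16$. Condition on the groups and the design matrix $\mathbf X$ of $n$ samples. The targets are Gaussian with covariance $I+t^2\mathbf X\mathbf X^\top$, and with mean either $0$ or $\eta=(A_iX_{i1}/2)_{i\le n}$. Hence
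$$1+\chi^2(P_1^{(n)}\Vert P_0^{(n)})=\mathrm E\exp\big(\eta^\top(I+t^2\mathbf X\mathbf X^\top)^{-1}\eta\big)\le\mathrm Ee^{\|\eta\|^2}\le2^{n/2}.$$
For $n\le l$ the matrix $\mathbf X\mathbf X^\top$ is almost surely invertible. By dominated convergence, the divergence then tends to zero as $t\to\infty$.

We may choose $t$ after $N$, $K$ and $\lambda$. The terms with $n\le l$ are thus negligible in the first and third constructions of Section 4.1. The second construction works with Gaussian $X$ and $\delta^2=4\lambda$. □

We now return to selection among $m$ binary features. Put $\Delta_i=f([m]\setminus\{i\})-f([m])$. The moderator set is $\{i:\Delta_i>0\}$.

**Corollary 1.** *Consider any class in Theorem 1, with $m$ large and $\lambda$ small in terms of $l$. Suppose every $\Delta_i$ is either zero or at least $\lambda$. The optimal sample size for recovering the moderator set with probability $2/3$ is $\gtrsim N^*(2^{m-1},\lambda)$ and $\lesssim N^*(2^{m-1},\lambda)\log m$.*

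*Proof.* For the upper bound, run Algorithm 1 for every feature on the same $O(\log m)$ independent batches, and take majority votes.

For the lower bound, take an instance from Section 4.1 with $2^{m-3}$ cells and gain threshold $4\lambda$. Place it on the event $Z_1=Z_2=0$, with total probability $1/4$, setting $C=(Z_3,\dots,Z_{m-1})$ and $A=Z_m$. Give every other group probability $2^{-m}$. In those groups let $X$ be uniform on $[-1,1]^l$ and
$$Y=(-1)^{Z_1+\dots+Z_{m-1}}X_1+\epsilon,\qquad\epsilon\sim\mathcal N(0,1).$$
The new distribution lies in the required class, and its samples can be simulated from those of the original instance. It has $\Delta_i\ge1/6$ for $i<m$ and $\Delta_m=\Delta/4$. Recovering its moderator set therefore solves the testing problem. Finally, (3) and (4) change only by constant factors when $K$ and $\lambda$ do. □

## 5 Conclusion

For a fixed number of regressors and under the stated moment conditions, we have found how far the sample requirement of moderator detection can be reduced. Most cells may be empty, but enough of them must contain $l+1$, $l+3$ or $2l+2$ samples, according to the model. In particular, giving up a common error variance costs a power of the number of cells.

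The constants depend on $l$, and we have not estimated this dependence. The rates are worst-case rates. The hard instances for M1 and M2 in Theorem 1 have finitely supported regressors, and none of our hard instances has a constant regressor. Narrower classes, such as M2 with bounded densities, may have smaller exponents. Whether the factor $\log m$ in Corollary 1 is needed also remains open.

## Appendix

### Proof of Lemma 1

A construction with spread regressors also serves when spread is not assumed, so four constructions suffice. In each, we match the laws of $s=r-1$ samples. Equality for fewer samples follows by marginalization.

Any two laws within one construction will have finite $\chi^2$-divergence. Let $\Lambda$ be the largest value of $1+\chi^2(P\Vert Q)$ over the finitely many laws used. Joint convexity of the divergence then gives the bound $\Lambda^n$. Finiteness also gives a common constant $B_0$.

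We begin with a duality argument.

**Claim A.** *Let $\mathcal P$ be a family of cell laws whose $s$-fold products span a finite-dimensional space. Suppose that every bounded statistic of $s$ samples whose expectation is nonnegative on $\mathcal P$, and zero on its null laws, has expectation zero throughout $\mathcal P$. Then for every $P_*\in\mathcal P$ there are finitely supported priors with $P_0^{(s)}=P_1^{(s)}$, such that $\pi_0$ is supported on null laws and $\pi_1$ gives positive mass to $P_*$.*

*Proof.* In that space, consider the convex cone generated by all $P^{\otimes s}$ and by $-Q^{\otimes s}$ for null $Q$. If the cone were not the whole space, a nonzero linear functional would be nonnegative on it. Every functional on this space is integration against a bounded statistic, so this contradicts the hypothesis. The cone therefore contains $-P_*^{\otimes s}$, which gives a finite identity
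$$P_*^{\otimes s}+\sum_ka_kP_k^{\otimes s}=\sum_kb_kQ_k^{\otimes s},\qquad a_k,b_k\ge0,\quad Q_k\text{ null}.$$
The two sides have the same total mass. Normalizing them gives the priors. □

**Finite designs.** The first three constructions use the vectors $v_j=(1,j,\dots,j^{l-1})$ for $j\in[2n]$, where $n\ge l$. Any $l$ of them are linearly independent. Index $j$ belongs to group $a_j=\mathbf 1\{j>n\}$. Given a strictly positive probability vector $p$ and coefficients $w_0,w_1$, draw $j\sim p$ and set
$$A=a_j,\qquad X=v_j,\qquad \mathrm E[Y\mid j]=\mu_j:=v_j^\top w_{a_j}.$$
The law is null exactly when $w_0=w_1$. We match the distributions of the pairs $(j,Y)$.

To make $A$ fair afterwards, toss a fair coin $A'$ for each sample. If $A'\ne A$, replace the sample by $(A',0,\epsilon)$ with fresh standard normal $\epsilon$. This fixed randomization preserves equality of distributions and finiteness of divergences. It also preserves the linear conditional means, the coefficients and, in M1, the unit variance. Both second moment matrices remain positive definite, and the regressors are spread if $n\ge l+1$.

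For a multi-index $J$, write $p^J=\prod_jp_j^{J_j}$. The monomials of a fixed degree are linearly independent on the open simplex, by homogeneity. Let $\mathcal L=\{(v_j^\top w)_j:w\in\mathbb R^l\}$ be the space of null mean vectors.

**M1 with spread regressors: $s=l$.** Take $n=l+1$ and $Y\mid j\sim\mathcal N(\mu_j,1)$. Fix a non-null law $P_*$ with parameters $p_*,\mu^*$. For each $J$ of degree $l$, choose $w^J$ with $v_j^\top w^J=\mu_j^*$ whenever $J_j>0$. This is possible because there are at most $l$ such indices.

By linear independence of the monomials, there are finitely many points $p_k$ of the open simplex and numbers $\phi_{Jk}$ such that
$$\sum_k\phi_{Jk}\,p_k^{J'}=\mathbf 1\{J=J'\}\qquad(|J|=|J'|=l).$$
Let $Q_{Jk}$ be the null law with probabilities $p_k$ and common coefficient $w^J$. Then
$$P_*^{\otimes l}=\sum_{J,k}p_*^J\,\phi_{Jk}\,Q_{Jk}^{\otimes l}.$$
To check this, evaluate the densities at $l$ samples whose indices have multiplicities $J'$. Summing over $k$ leaves only $J=J'$, and $w^{J'}$ reproduces the required means. Moving the negative terms to the left and normalizing gives the priors.

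**Preparation for M2.** Let $Y\in\{-1,1\}$, and restrict $(w_0,w_1)$ to the open set where all $|\mu_j|<1$. The probability of $(j,y)$ is $p_j(1+y\mu_j)/2$. The expectation of a statistic of $s$ samples thus has the form
$$\Phi=\sum_{|J|=s}p^Jh_J(\mu),\qquad \deg_{\mu_j}h_J\le J_j, \tag{6}$$
where the $h_J$ are polynomials. By Claim A, it suffices to show that $\Phi\equiv0$ whenever $\Phi\ge0$ and $\Phi$ vanishes for $w_0=w_1$.

**Claim B.** *If a nonzero polynomial $h(\mu)$ and its gradient vanish on $\mathcal L$, then $\sum_j\deg_{\mu_j}h\ge l+3$.*

*Proof.* Let $U$ be the set of variables occurring in $h$, and let $\mathcal L_U$ be the projection of $\mathcal L$ onto these coordinates. The claim is immediate if $|U|\ge l+3$. If $|U|\le l$, then $\mathcal L_U=\mathbb R^U$, which would force $h=0$.

If $|U|=l+1$, then $\mathcal L_U$ is the kernel of a linear form $\ell$ whose coefficients are all nonzero. Since $\ell^2$ divides $h$, the sum of the degrees is at least $2l+2\ge l+3$.

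It remains to exclude $|U|=l+2$ with degree one in every variable. For $j\in U$, the nonzero polynomial $\partial_jh$ involves only $U\setminus\{j\}$ and vanishes on $\mathcal L_{U\setminus\{j\}}$. It is therefore divisible by the form $\ell_j$ defining that hyperplane. This form involves every variable of $U\setminus\{j\}$, so the degree bounds make $\partial_jh$ a nonzero constant multiple of $\ell_j$.

The Hessian $H$ of $h$ is consequently a constant symmetric matrix with zero diagonal and no other zero entries. Its rows annihilate $\mathcal L_U$, so its rank is at most 2. But a principal $3\times3$ minor equals $2H_{ij}H_{jk}H_{ik}\ne0$, a contradiction. □

**M2 with spread regressors: $s=l+2$.** Take $n=l+1$. Every null parameter is a minimum of $\Phi$, so the gradient of $\Phi$ in $(w_0,w_1)$ vanishes there. By independence of the monomials, each polynomial $h_J(\mu(w_0,w_1))$ vanishes together with its gradient on $\{w_0=w_1\}$.

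If $J$ puts total weight at most one on some group, this polynomial is affine in the coefficient vector of that group. Fix the other coefficient vector. The affine function then has value and gradient zero at one point, so it is zero.

Otherwise $J$ puts weight at most $l$ on each group. The map from $(w_0,w_1)$ to $(\mu_j)_{j:J_j>0}$ is then onto. Hence $h_J$ and its gradient in $\mu$ vanish on $\mathcal L$. Claim B and (6) give $h_J=0$. Thus $\Phi\equiv0$.

**M2 without spread: $s=2l+1$.** Take $n=l$, so that $\mu$ ranges over the whole cube $(-1,1)^{2l}$. Every $h_J$ vanishes on $\mathcal L$.

Suppose some $h_J$ is nonzero. Among these, choose the one minimizing $\sum_jJ_j(s+1)^j$. It is unique because $0\le J_j\le s$. Taking $p_j\propto\varepsilon^{(s+1)^j}$ in (6) and letting $\varepsilon\to0$ shows that $h_J\ge0$ on the cube.

The set $U=\{j:J_j\ge2\}$ has at most $l$ elements. Every sufficiently small vector $\mu_U$ therefore extends to a point of $\mathcal L$ inside the cube. With $\mu_U$ fixed, $h_J$ is affine in each remaining variable, and hence harmonic. It is nonnegative and has an interior zero, so it vanishes identically by the minimum principle. Thus $h_J$ vanishes on an open set, a contradiction.

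**M3 with spread regressors: $s=2l+1$.** Let $\nu$ be the uniform distribution of $(x,y)$ on $[-1,1]^{l+1}$. The functions $1$, $x_ix_j$ $(i\le j)$ and $x_iy$ are linearly independent in $L^2(\nu)$. For every symmetric matrix $\Sigma$ and vector $b$, their span therefore contains a unique function $\rho_{\Sigma,b}$ with
$$\int\rho_{\Sigma,b}\,d\nu=1,\qquad\int xx^\top\rho_{\Sigma,b}\,d\nu=\Sigma,\qquad\int xy\,\rho_{\Sigma,b}\,d\nu=b .$$
This function is affine in $(\Sigma,b)$ and equals 1 at $(I/3,0)$. Near that point it is a density with values in $[1/2,2]$.

Let $\theta=(\Sigma,b,t,z)$ range over a small open ball around $(I/3,0,0,0)$. Take $A$ fair. Give group 0 the density $\rho_{\Sigma,b}$ and group 1 the density $\rho_{\Sigma+te_1e_1^\top,\,b+ze_1}$. The regressors are spread. The law is null exactly when $\Sigma^{-1}b$ solves the normal equations of group 1, that is, when
$$F(\theta):=z\det\Sigma-t\,(\mathrm{adj}(\Sigma)b)_1=0 .$$

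The law is affine in $\theta$, so the expectation $\Phi$ of a statistic of $s$ samples is a polynomial of degree at most $s$. Suppose $\Phi\ge0$ and $\Phi$ vanishes on the null laws. Then $\Phi$ and $\partial_z\Phi$ vanish at $z=t(\Sigma^{-1}b)_1$ for an open set of $(\Sigma,b,t)$, and hence identically as rational functions. Thus $F^2$ divides $\Phi$ in $\mathbb R(\Sigma,b,t)[z]$.

The two coefficients of $F$, viewed as a polynomial in $z$, are coprime. Indeed, the determinant of a generic symmetric matrix is irreducible, and the other coefficient is nonzero and has degree $l-1$ in $\Sigma$. By Gauss's lemma, $F^2$ divides $\Phi$ as a polynomial in $\theta$. Since $\deg F^2=2l+2>s$, we get $\Phi\equiv0$. Claim A gives the priors. □

### Proof of Lemma 2

Take $l$ samples from group 0, with square design matrix $\mathbf X$ and target vector $\mathbf y$. Take one sample $(x,y)$ from group 1. Define
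$$D=\det\mathbf X,\qquad R=Dy-x^\top\mathrm{adj}(\mathbf X)\mathbf y,\qquad W=D^2+\|\mathrm{adj}(\mathbf X)^\top x\|^2,$$
and set
$$V=DRx,\qquad U_1=R^2-\sigma^2W .$$
By (1), $W$ is bounded and both statistics have bounded second moments.

For independent copies $(f_i,g_i)$ of a pair of random vectors in $\mathbb R^l$, expanding the determinants gives Andréief's identity
$$\mathrm E\big[\det(f_1,\dots,f_l)\det(g_1,\dots,g_l)\big]=l!\det\mathrm E[f_1g_1^\top].$$
Together with Cramer's rule, it yields
$$\mathrm ED^2=\tau:=l!\det\Sigma_0,\qquad \mathrm E[D\,\mathrm{adj}(\mathbf X)\mathbf y]=\tau w_0 .$$
Hence $\mathrm EV=\tau\Sigma_1d$, without any assumption of linearity. Since $\tau\asymp1$, part 1 follows.

In M1, conditionally on the regressors, $R$ has mean $Dx^\top d$ and variance $\sigma^2W$. Therefore $\mathrm EU_1=\tau\,d^\top\Sigma_1d$, which proves part 2.

For part 3, take samples $(x_i,y_i)_{i\le l+1}$ from group 0 and $(x,y),(x',y')$ from group 1. Put $G=\prod_iD_i^2$, with $D_i$ as in Section 3.2. If $G=0$, set $U_2=0$. Otherwise, let $\hat w_i$ interpolate all the samples from group 0 except the $i$th. Write $x=\sum_{i\le l}\gamma_ix_i$ and $\zeta_i=y'-x'^\top\hat w_i$, and define
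$$U_2=G\,(x^\top x')\Big(y\,\zeta_{l+1}-\sum_{i\le l}\gamma_iy_i\zeta_i\Big).$$
The factor $G$ clears every denominator. Thus $U_2$ is a quadratic form in the targets with bounded coefficients, and its second moment is bounded.

Condition on all the regressors. Each $\zeta_i$ has mean $x'^\top d$ and is independent of both $y_i$ and $y$. So the conditional mean of $U_2$ is $G\,(x^\top x')(x^\top d)(x'^\top d)$. Averaging over the regressors gives
$$\mathrm EU_2=\mathrm EG\cdot\|\Sigma_1d\|^2 .$$
For spread regressors $\mathrm EG\asymp1$, and part 3 follows. □
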